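# Near-Minimax Regret for Each Perfect Information Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiplicative weights can be run efficiently in extensive form games, and its regret is optimal when payoffs are chosen adversarially. In a given game, however, the payoffs are fixed and known, and far less regret may be possible. We ask whether an efficient learner can compete with the minimax regret $R_T$ of the game it is actually playing. For perfect information games without chance moves, with payoffs in $[0,1]$ and full feedback, the answer is yes up to lower order terms. On a tree with $N$ nodes and depth $H$, one polynomial time learner has regret $O(HL(R_T+N))$ over $T$ rounds, where $L=O(\log N+\log\log T)$. Whatever the depth, its regret is also $O(\sqrt L\log N\cdot R_T+N^2LT^{2/5})$. Constant-rate multiplicative weights and CFR can both exceed $R_T$ by a factor of nearly $\sqrt N$. The result does not extend to general games. If one-way permutations exist, then with hidden moves and chance every polynomial time learner loses a polynomial factor, even when such lower order terms are allowed.

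## KEYWORDS

Extensive form games; Perfect information; Minimax regret; Multiplicative weights update; Online learning

## 1 INTRODUCTION

There are two standard ways to minimize regret in an extensive form game (EFG). Counterfactual Regret Minimization (CFR) [19] places a separate learner at each decision. The multiplicative weights update (MWU) treats each pure strategy as an expert, and can be implemented in time linear in the tree [2, 6, 8]. Chhablani, Sullins, and Kash [6] give such an implementation, EINR, for perfect information games, along with games where it learns better than CFR. Their comparison raises a basic question. *How little regret is possible in a given game, and can an efficient algorithm get close to it?*

Existing optimality theorems do not answer this. MWU is minimax optimal on every decision tree against an adversary who also chooses the payoffs [7, 16]. A real opponent only chooses moves. To make a subtree costly for the learner, the opponent has to keep several strategies in it nearly tied. It also has to concede enough that the learner cannot simply avoid the subtree. These requirements interact all along the tree, so the minimax regret depends on the exact payoffs.

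We show that this benchmark can nevertheless be approached in the perfect information setting of [6]. Our learner forecasts the opponent's strategy and best responds to the forecast. It uses EINR *on behalf of the opponent* to produce forecasts that pass polynomially many statistical tests. It never computes the minimax regret. Instead, the analysis turns any sequence on which our learner has large regret into an opponent that forces comparable regret on every learner. Perfect information makes this possible, because it lets the opponent combine behavior from different rounds in different subtrees.

Our contributions are as follows.

1. For perfect information games without chance moves, we give a polynomial time learner whose regret is within $O(HL)$ of the minimax regret of each game, up to an additive $O(HLN)$. At any depth it is also within $O(\sqrt L\log N)$, up to an additive $O(N^2LT^{2/5})$ (Theorem 1).
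2. In these games, and up to the same factors and additive terms, the worst opponent samples from one fixed strategy in every round (Corollary 1).
3. EINR with any constant learning rate, and CFR with its usual local rules, can be suboptimal by a factor $\Omega(\sqrt{N/\log N})$ (Section 4).
4. Assuming one-way permutations, no polynomial time learner has a comparable guarantee in games with hidden moves and chance (Theorem 2).

### 1.1 Related Work

Farina et al. [8], Bai et al. [2], and Chhablani et al. [6] implement normal form MWU on the tree. Fan et al. [7] show that its regret is optimal up to logarithmic factors, and Soleymani et al. [16] show that it is minimax optimal on every decision tree. These are the strongest optimality results for EFGs that we know of. Their lower bounds let the adversary choose the rewards, so they depend only on the shape of the tree.

In online linear optimization, Srebro et al. [17] and Gatmiry et al. [11] show that some regularizer is nearly optimal for each pair of centrally symmetric action and loss sets. Gatmiry et al. compute one in time exponential in the dimension, and leave asymmetric sets open. Foster et al. [9] obtain bounds in terms of empirical Rademacher complexity, which is also unchanged when utilities are negated. Symmetry is a real restriction for games. Suppose the learner can take $1/2$ or let the opponent choose between $0$ and $1/2$. The minimax regret is zero, but it becomes $\Theta(\sqrt T)$ once utilities may be negated. To our knowledge, no earlier efficient learner competes within polylogarithmic factors with the minimax regret of each perfect information game.

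Several of our tools are known. Choosing forecasts that defeat a set of tests is defensive forecasting [18], and Noarov et al. [14] best respond to such forecasts to obtain regret guarantees, including in EFGs. We weight tests by the Prod update [5] and mix over learning rates as in [13]. We also use heavy path decompositions [15] and the dual form of minimax regret [1]. What is new is the conversion of the learner's regret into a lower bound for the same game.

Frances and Litman [10] show that optimal mistake bound learning is hard. Our hardness proof borrows from Blum [3] the idea of secrets that are revealed one at a time.

## 2 BACKGROUND

### 2.1 Perfect Information Games

We fix one player, the *learner*, and merge all others into the *opponent*. A game is a tree with $N\ge2$ nodes. Each internal node belongs to one of these two players, and each leaf $z$ gives the learner a payoff $u(z)\in[0,1]$. As in [6], there are no chance moves. We assume that every learner node has two children, which can be arranged by at most doubling $N$. Let $H$ be the largest number of opponent nodes on a path from the root, and let $k$ be the number of distinct payoffs. A node counts as *below* itself. An *antichain* is a set of nodes none of which is below another.

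For a pure learner strategy $x$, let $\mathcal T(x,c)$ be the set of nodes reachable from $c$ when the learner follows $x$. For an opponent behavior strategy $\mu$, let $\pi_\mu(h|c)$ be the product of the opponent's probabilities on the path from $c$ to $h$. We omit $c$ when it is the root. A *mixture* of behavior strategies is a behavior strategy with the corresponding convex combination of reach probabilities. We write $g\sim\mu$ for a pure strategy drawn from $\mu$ independently at each node.

Let $u(x,\mu|c)$ and $\mathrm{Var}_\mu(x|c)$ be the mean and variance of the payoff when play starts at $c$. The *value* is $V_\mu(c)=\max_xu(x,\mu|c)$, and the *gap* of $x$ is $\gamma_\mu(x|c)=V_\mu(c)-u(x,\mu|c)$. If $h^+$ denotes the child that $x$ chooses at $h$, telescoping gives

$$\gamma_\mu(x|c)=\sum_{\text{learner }h\in\mathcal T(x,c)}\pi_\mu(h|c)\big(V_\mu(h)-V_\mu(h^+)\big).\tag{1}$$

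In particular, $\sum_{h\in A}\pi_\mu(h|c)\gamma_\mu(x|h)\le\gamma_\mu(x|c)$ for every antichain $A\subseteq\mathcal T(x,c)$.

Backward induction gives a strategy $b_\mu$ that is optimal from every node. It also gives the *security values* $s(h)=\min_\mu V_\mu(h)$, and a pure *punishing* strategy of the opponent that attains them all.

The *ceiling* $M(x,h)$ is the largest payoff in $\mathcal T(x,h)$. We call $x$ *sound from $c$* if $M(x,h)\ge s(h)$ for all $h\in\mathcal T(x,c)$. Every $b_\mu$ is sound from every node.

The *divergence set* of $x$ and $x'$ from $c$ is the antichain $D$ of learner nodes in $\mathcal T(x,c)\cap\mathcal T(x',c)$ at which they choose differently. Define

$$\omega_\mu(x,x'|c)=\mathbb E_{g\sim\mu}\big(u(x,g|c)-u(x',g|c)\big)^2.$$

A pure $g$ leads to at most one node of $D$, and the two subtrees of that node are sampled independently. Hence

$$\omega_\mu(x,x'|c)=\sum_{h\in D}\pi_\mu(h|c)\Big[\mathrm{Var}_\mu(x|h)+\mathrm{Var}_\mu(x'|h)+\big(u(x,\mu|h)-u(x',\mu|h)\big)^2\Big].\tag{2}$$

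### 2.2 The Minimax Regret of a Game

The learner knows the tree, its own payoffs, and the horizon $T\ge3$. In round $t$ it chooses a mixed strategy $x_t$, and the opponent chooses a behavior strategy $g_t$. The learner then observes the reach probabilities $\pi_{g_t}$. Its regret is

$$\mathrm{Reg}_T=\max_y\sum_{t=1}^Tu(y,g_t)-\sum_{t=1}^Tu(x_t,g_t).$$

**Definition 1.** *The minimax regret $R_T$ of a game is the infimum, over all learners with unlimited computation, of the worst case of $\mathrm{Reg}_T$. The stationary regret is*

$$S_T=\max_{\mu,\;0\le T'\le T}\ \Big(\mathbb E\max_y\sum_{t=1}^{T'}u(y,g_t)-T'V_\mu\Big),$$

*where the $g_t\sim\mu$ are independent.*

Against such samples no learner earns more than $V_\mu$ per round in expectation. After round $T'$ the opponent can repeat its average strategy so far, which cannot decrease the regret. Thus $S_T\le R_T$.

### 2.3 Multiplicative Weights on the Tree

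Suppose the opponent faces $K$ utility functions. Each is affine in $\pi_g$ and takes values in $[-\frac12,\frac12]$. The opponent has at most $2^N$ pure strategies, so MWU over them, with the usual learning rate, has regret at most $\sqrt{KN}$ [4]. EINR outputs the corresponding behavior strategy in $O(N)$ operations per step [6, Theorem 1]; see also [8].

## 3 BEST RESPONSE TO TESTED FORECASTS

We call our learner BRTF, for Best Response to Tested Forecasts. A *forecast* is an opponent behavior strategy.

**Definition 2.** *A test assigns to each forecast $\mu$ two functions $X_\mu(g)$ and $Q_\mu(g)$, affine in $\pi_g$, such that $|X_\mu|\le1$ and $X_\mu^2\le Q_\mu\le4$. Its error is $\xi_\mu(g)=X_\mu(g)-X_\mu(\mu)$.*

For each test and each rate $\eta\in\{2^{-4-i}:0\le i\le\lceil\log_2T\rceil\}$, put

$$\varphi_\mu(g)=\eta\,\xi_\mu(g)+5\eta^2\big(Q_\mu(g)-Q_\mu(\mu)\big).$$

Then $|\varphi_\mu|\le\frac12$ and $\varphi_\mu(\mu)=0$. Let $J$ be the number of pairs of a test and a rate, and let $L=1+\ln J$.

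**Definition 3.** *BRTF keeps a weight for each pair, initially one. Let $\Psi_\mu$ be the weighted average of the functions $\varphi_\mu$, and let $K=NT^2$. Round $t$ has three steps.*

1. *Run EINR for the opponent for $K$ steps. When it outputs $\mu_{t,i}$, give it the utility function $\Psi_{\mu_{t,i}}$.*
2. *Play the uniform mixture of the best responses $b_{\mu_{t,1}},\dots,b_{\mu_{t,K}}$.*
3. *Observe $g_t$ and multiply each weight by $1+\frac1K\sum_i\varphi_{\mu_{t,i}}(g_t)$.*

We call $j=(t,i)$ a *sample* and set $g_j=g_t$. Throughout, $\sum_j$ means $\frac1K\sum_{t,i}$, so the samples have total weight $T$. A subscript $\mu_j$ is shortened to $j$.

**Lemma 1.** *For every test and every opponent sequence,*

$$\sum_j\xi_j(g_j)\le10\sqrt{L\sum_jQ_j(\mu_j)}+16L.$$

Proof. EINR earns $\Psi_\mu(\mu)=0$ at each step, so $\frac1K\sum_i\Psi_{\mu_{t,i}}(g)\le1/T$ for every $g$. The total weight therefore grows by a factor of at most $1+1/T$ per round, and no weight exceeds $e^L$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$, Jensen's inequality gives $\sum_j(\varphi_j(g_j)-\varphi_j(g_j)^2)\le L$.

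Write $Q=Q_\mu(g)$ and $q=Q_\mu(\mu)$. We have $\xi^2\le2(Q+q)$ and $(Q-q)^2\le4(Q+q)$. Hence
$$\varphi^2\le(4\eta^2+200\eta^4)(Q+q)\le5\eta^2(Q+q),$$
and so $\varphi-\varphi^2\ge\eta\xi-10\eta^2q$. With $\bar q=\sum_jQ_j(\mu_j)\le4T$, this gives $\sum_j\xi_j(g_j)\le L/\eta+10\eta\bar q$. Take the largest available rate that is at most $\sqrt{L/(10\bar q)}$. □

We use two kinds of test. The *count test* of a leaf $z$ has $X=-\pi_g(z)$ and $Q=\pi_g(z)$. The *pair test* at $c$ of two strategies $x,x'$, which may depend on $\mu$, has

$$X_\mu(g)=\pi_g(c)\big(u(x,g|c)-u(x',g|c)\big),\qquad Q_\mu(g)=2\sum_{h\in D}\ \sum_{z\in\mathcal T(x,h)\cup\mathcal T(x',h)}\pi_g(z)\big(u(z)-u(x',\mu|h)\big)^2.$$

The inequalities in Definition 2 are immediate for pure $g$, and follow for all $g$ by convexity. By (2), $Q_\mu(\mu)=2\pi_\mu(c)\omega_\mu(x,x'|c)$. So every pair test satisfies

$$\sum_j\xi_j(g_j)\le15\sqrt{L\sum_j\pi_j(c)\,\omega_j(x,x'|c)}+16L.\tag{3}$$

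Our pairs are built from two reference strategies. The first is $b_\mu$. For the second, let $\delta=T^{-2/5}$, and call the move from a learner node $h$ to its child $h'$ *allowed* if $\pi_\mu(h)(V_\mu(h)-V_\mu(h'))\le\delta$. The *hopeful response* $a_\mu$ uses only allowed moves and, subject to this, maximizes its ceiling from every node. It is found by backward induction.

For a downward path $P$ from a node $c$ to a leaf, let $x^P$ follow $P$ at the learner nodes of $P$ and agree with $x$ elsewhere. **BRTF uses the following tests:**

- the count test of every leaf;
- the pair tests of $(b_\mu^P,b_\mu)$ and $(a_\mu^P,a_\mu)$ at $c$, for every such path $P$;
- the pair test of $(a_\mu,b_\mu)$ at the root.

There are at most $3N^2$ tests, so $L=O(\log N+\log\log T)$.

These few tests control every comparator $y$. Designate one child of each opponent node in $\mathcal T(y)$, and delete the edges to the other children. This splits $\mathcal T(y)$ into paths, each running from a *start* $c$ to a leaf. The *level* of a path is the number of deleted edges above it. The starts at any one level form an antichain.

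**Lemma 2.** *For any such decomposition and all $x$ and $g$,*

$$u(y,g)-u(x,g)=\sum_P\pi_g(c)\big(u(x^P,g|c)-u(x,g|c)\big).$$

Proof. The strategies $y$ and $x^P$ agree along $P$. So $u(y,g|c)-u(x^P,g|c)$ is the sum of $\pi_g(c'|c)(u(y,g|c')-u(x,g|c'))$ over the starts $c'$ hanging off $P$. Apply this recursively. □

We can now state the main result.

**Theorem 1.** *Consider any perfect information game without chance moves and with payoffs in $[0,1]$. Let $\ell=\min\{H+1,\ k+\log_2N\}$. BRTF runs in time polynomial in $N$ and $T$. Against every opponent sequence it satisfies both*

*(a) $\mathrm{Reg}_T=O\big(\ell L\,(S_T+N)\big)$, and*

*(b) $\mathrm{Reg}_T=O\big(\sqrt L\,\log N\cdot S_T+N^2L\,T^{2/5}\big)$.*

*The constants are absolute. Since $S_T\le R_T$, both bounds hold with $R_T$ in place of $S_T$.*

Time here counts arithmetic operations. For rational payoffs, the forecasts can be rounded to polynomially many bits, which changes $L$ by at most a constant.

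The proof is in the appendix, and we outline it here. Let $y$ be the best strategy in hindsight. By Lemmas 1 and 2, the regret is controlled by the forecast variance on each path of $y$. We must build one opponent that realizes this variance on all paths of a level at once.

Above the starts we use the opponent's empirical play, against which $y$ is optimal. Below each start we insert one well chosen forecast. The inserted forecast may pay the learner less, and the learner might then prefer to avoid the subtree. In (a) we make up the loss using a good leaf on a neighboring path. In (b) we make it up inside the subtree, which is possible because the hopeful response has a ceiling at least as high as that of $y$.

BRTF is one particular learner, so Theorem 1 also bounds the minimax regret.

**Corollary 1.** *In these games, $R_T$ lies between $S_T$ and the smaller of the bounds (a) and (b).*

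## 4 COMPARISON TO EINR AND CFR

Neither standard algorithm has the guarantee of Theorem 1, even when $H\le2$. Fix $m\ge2$ and $T\ge m^2$. Both games below have $N=\Theta(m)$ and $R_T=O(\sqrt{T\log m})$. BRTF therefore has regret $O(L\sqrt{T\log m})$ in each, while the algorithm in question has regret $\Omega(\sqrt{mT})$.

### 4.1 A game with two scales

The opponent first picks either a leaf or one of $m+1$ subgames. In a subgame with stake $v$, the learner picks one of two actions and the opponent then picks a payoff $(1\pm v)/2$. One subgame has stake $1$, and the others have stake $v=1/\sqrt m$. A separate learner in each subgame gives $R_T=O(\sqrt T)$, by Cauchy–Schwarz.

Consider EINR with any constant rate $\eta$. If $\eta\ge\sqrt{m/T}$, the opponent stays in the large subgame and alternates which action it favors. In every second round EINR plays the favored action with probability $1/(1+e^\eta)$. Its regret is thus $\Omega(T\min\{\eta,1\})$.

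If $\eta<\sqrt{m/T}$, the opponent favors one action in each small subgame for $\min\{\lceil1/(\eta v)\rceil,\lfloor T/m\rfloor\}$ rounds, and then picks the leaf. EINR errs with probability at least $1/(1+e)$ in each of these rounds. Its regret is thus $\Omega(\min\{m/\eta,Tv\})$. Both bounds are $\Omega(\sqrt{mT})$.

### 4.2 A chain of exits

At each of $m$ successive nodes the learner can exit or continue. After an exit the opponent picks a payoff of $0$ or $1$. Continuing to the end pays $1/2$. There are $m+1$ distinct plans, so $R_T=O(\sqrt{T\log m})$.

Let CFR use a deterministic local rule that treats the two actions symmetrically and depends only on past differences of their counterfactual values. This covers regret matching, regret matching$^+$, and Hedge, each from a uniform start.

Give each node its own block of $\tau=\lfloor T/m\rfloor$ rounds. During that block the node's exit pays $(1-d_t)/2$, where $d_t=\pm1$. At every other exit the opponent mixes so as to match CFR's value of continuing. Each node therefore sees zero differences outside its block. In any leftover rounds all exits pay $1/2$.

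If $p_t$ is the node's probability of exiting, the block's regret to always continuing is
$$\tfrac12\sum_tp_td_t=\tfrac14\sum_td_t+\tfrac12\sum_t(p_t-\tfrac12)d_t.$$
For uniform signs the last sum has mean zero, and it is unchanged when all signs are flipped. So some sign sequence gives at least $\frac14\mathbb E|\sum_td_t|=\Omega(\sqrt\tau)$. The total over the blocks is $\Omega(\sqrt{mT})$.

## 5 IMPERFECT INFORMATION

Normal form MWU can be implemented in every perfect recall EFG [2, 8], so one might expect Theorem 1 to extend in the same way. Under a standard assumption, it does not. We define $R_T$ as before, with payoffs averaged over chance.

**Theorem 2.** *If one-way permutations exist, there is a $c>0$ with the following property. For any constants $C$ and $\kappa>0$, no randomized learner running in time polynomial in $T$ and the game description guarantees*

$$\mathbb E\,\mathrm{Reg}_T\le N^cR_T+N^CT^{1/2-\kappa}$$

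*in all two-player perfect recall games with chance moves and payoffs in $[0,1]$.*

The proof is in the appendix. The game has $n$ phases, each with a secret bit. To keep the learner engaged in a phase, the opponent must exhibit the secrets of all earlier phases. A learner who knew the secrets would have to compete with very few strategies, and would have regret $\tilde O(\sqrt T)$ for large $T$. An efficient learner discovers each secret only after its phase, and pays for every one.

## 6 CONCLUSION

In perfect information games without chance, an efficient learner can nearly match the minimax regret of each game, up to lower order terms. MWU does not achieve this as a playing rule, but its extensive form implementation supplies the forecasts for a rule that does. Hidden moves and chance together make the same goal cryptographically hard.

We have not settled the intermediate cases of perfect information with chance and of simultaneous moves. The additive terms also leave short horizons open. Finally, a round of BRTF is far more expensive than a pass over the tree, and it would be valuable to obtain the same guarantee in linear time.

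## A OMITTED PROOFS

### A.1 Building a stationary opponent

Fix a run of BRTF. Let $\bar g$ be the uniform mixture of $g_1,\dots,g_T$, and let $y=b_{\bar g}$. Then

$$\mathrm{Reg}_T=\sum_j\big(u(y,g_j)-u(b_j,g_j)\big).$$

Let $U\subseteq\mathcal T(y)$ be an antichain. Its *ends* are the nodes of $U$ and the leaves of $\mathcal T(y)$ that are not below $U$.

**Lemma 3.** *Give each end $e$ a mass $m(e)\ge0$, with integer total $T'\le T$. For each $c\in U$, take an opponent strategy $\nu_c$ below $c$ and pure strategies $x_c,x'_c$, where $x'_c$ is optimal against $\nu_c$ from $c$. Put $\omega_c=\omega_{\nu_c}(x_c,x'_c|c)$ and $\gamma_c=\gamma_{\nu_c}(x_c|c)$. Let $v(c)=V_{\nu_c}(c)$, and let $v(z)=u(z)$ at the other ends.*

*Suppose there are numbers $\rho_c\ge0$ such that every learner node $h\in\mathcal T(y)$ not below $U$ satisfies*

$$\sum_{e\text{ below }h}m(e)\big(v(e)-s(h)\big)\ge-\sum_{c\in U\text{ below }h}\rho_c.\tag{4}$$

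*Then*

$$S_T\ge\sum_{c\in U}\Big(\tfrac14\sqrt{m(c)\omega_c}-2m(c)\gamma_c-\rho_c-\tfrac12\Big).$$

Proof. The case $T'=0$ is trivial. Otherwise, let $\mu$ reach each end $e$ with probability $m(e)/T'$, follow $\nu_c$ below $c$, and punish everywhere else. Let $\hat y$ follow $y$ above $U$ and $x'_c$ below $c$.

Any strategy that leaves $\mathcal T(y)$ before reaching $U$ does so at an antichain of learner nodes $h$, and earns at most $s(h)$ from each of them. So (4) gives $T'\gamma_\mu(\hat y)\le\sum_c\rho_c$.

Draw $g'_1,\dots,g'_{T'}\sim\mu$ independently, and put
$$Z_c=\sum_t\pi_{g'_t}(c)\big(u(x_c,g'_t|c)-u(x'_c,g'_t|c)\big).$$
In hindsight we may choose between $x_c$ and $x'_c$ separately for each $c$. Therefore $S_T\ge\sum_c(\mathbb EZ_c^+-\rho_c)$.

The variable $Z_c$ has mean $-a$, where $a=m(c)\gamma_c$, and standard deviation $\sigma\ge\sqrt{m(c)\omega_c}-a$. Its centered version $Y$ is a sum of independent terms bounded by $2$, so $\mathbb EY^4\le3\sigma^4+4\sigma^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma^3/\sqrt{\mathbb EY^4}$, which is at least $\sigma/2$ when $\sigma\ge2$. Thus $\mathbb E|Y|\ge\sigma/2-1$ in all cases. Finally, $\mathbb EZ_c^+\ge\frac12\mathbb E|Y|-a$. □

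For $c\in\mathcal T(y)$, let $n_c=\sum_t\pi_{g_t}(c)$ and $M_c=M(y,c)$, and let $N_c$ be the number of leaves of $\mathcal T(y,c)$. Define

$$\Delta_c=\sum_{z\in\mathcal T(y,c)}n_z\big(M_c-u(z)\big),\qquad e_c=66LN_c,\qquad d_j(c)=M_c-u(y,\mu_j|c).$$

Since $y$ is optimal against $\bar g$ from every node,

$$\sum_{z\in\mathcal T(y,h)}n_z\big(u(z)-s(h)\big)\ge0\qquad\text{for all }h\in\mathcal T(y).\tag{5}$$

The leaves below $c$ contribute mass $n_c$ and total payoff $n_cM_c-\Delta_c$ to these sums. The next lemma finds a single forecast that can take their place.

**Lemma 4.** *Let $c\in\mathcal T(y)$, and let $\omega_j,\gamma_j\ge0$ be any numbers. Suppose that $\Omega=\sum_j\pi_j(c)\omega_j>0$ and $\sum_j\pi_j(c)\gamma_j\le A$, where $A>0$. Then there are a sample $j$ and a number $w>0$ with*

$$w\le n_c+e_c,\qquad w\,d_j(c)\le\Delta_c+e_c,\qquad w\gamma_j\le A,\qquad w\omega_j\ge\Omega/5.$$

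Proof. Let $p_z=\sum_j\pi_j(z)$. The count test gives $p_z-n_z\le10\sqrt{Lp_z}+16L\le p_z/2+66L$. Summing over the leaves of $\mathcal T(y,c)$, first with weight one and then with weight $M_c-u(z)$, we get

$$\sum_j\pi_j(c)\le2(n_c+e_c),\qquad\sum_j\pi_j(c)d_j(c)\le2(\Delta_c+e_c).$$

Put
$$\lambda_j=\frac1{n_c+e_c}+\frac{d_j(c)}{\Delta_c+e_c}+\frac{\gamma_j}A.$$
Then $\sum_j\pi_j(c)\lambda_j\le5$, so some $j$ has $\omega_j/\lambda_j\ge\Omega/5$. Take $w=1/\lambda_j$. □

### A.2 Proof of Theorem 1(a)

At each opponent node of $\mathcal T(y)$, designate a child with the largest ceiling under $y$. Break ties in favor of the larger subtree. Across a deleted edge, either the ceiling strictly decreases or the subtree size at least halves. So there are at most $\ell$ levels.

For a path $P$ with start $c$, put $\omega_j=\omega_j(b_j^P,b_j|c)$ and $\gamma_j=\gamma_j(b_j^P|c)$. Let $\Omega_c=\sum_j\pi_j(c)\omega_j$ and $A_c=\sum_j\pi_j(c)\gamma_j$. By Lemma 2 and (3),

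$$\mathrm{Reg}_T\le16LN+\sum_c\big(15\sqrt{L\Omega_c}-A_c\big).\tag{6}$$

Fix a level other than zero, and let $U$ be its starts with $\Omega_c>0$. Let $\theta=1/(72000L)$. For each $c\in U$, apply Lemma 4 with $A=A_c+1$ to obtain $j$ and $w$. Set

$$\nu_c=\mu_j,\qquad(x_c,x'_c)=(b_j^P,b_j),\qquad m(c)=\min\{n_c,\theta w\},\qquad\rho_c=\theta e_c\le N_c.$$

Give every other end $z$ the mass $n_z$. Then add the unused mass $n_c-m(c)$ to the leaf $z_c$ that ends the path through the parent of $c$. That path has a lower level, so $z_c$ is an end. Also $u(z_c)\ge M_c$, by the choice of designated children.

We verify (4) by comparing it with (5), one $c$ at a time.

- If $c$ is below the learner node $h$, then so is $z_c$, and the mass below $h$ is unchanged. Since $V_j(c)\ge M_c-d_j(c)$, the total payoff changes by at least $\Delta_c-m(c)d_j(c)\ge-\rho_c$.
- If $z_c$ is below $h$ but $c$ is not, then $h$ lies on the path that ends at $z_c$. Hence $u(z_c)=M(y,h)\ge s(h)$, and the added mass can only help.

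We have $m(c)\ge\theta w-N_c$, so $m(c)\omega_c\ge\theta\Omega_c/5-2N_c$. We also have $m(c)\gamma_c\le\theta(A_c+1)$. Lemma 3 now gives

$$S_T\ge\sum_{c\in U}\Big(\sqrt{\theta\Omega_c/80}-2\theta A_c-2N_c\Big)\ge2\theta\sum_{c\in U}\big(15\sqrt{L\Omega_c}-A_c\big)-2N.$$

At level zero the only start is the root, and (4) is vacuous. There we take $T'=m(c)=\min\{T,\lfloor\theta w\rfloor\}$, which is at least $\theta w-2N_c$, and the same inequality follows.

Each level thus contributes $O(L(S_T+N))$ to (6). □

### A.3 Turning approximate ties into exact ties

Part (b) compares strategies whose gaps are of order $\delta$. These gaps are too large to pay for in Lemma 3, so we must remove them.

Fix $x$ and $c$. At a learner node $h\in\mathcal T(x,c)$, let $h^+$ be the chosen child and $h^-$ the other child. A *floor* at $h$ is a number $f(h)\ge s(h^-)$ that exceeds neither $M(x,h)$ nor the largest payoff below $h^-$. If $x$ is sound, then $s(h^-)$ is a floor.

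Given floors and an opponent strategy $\nu$, define $F$ on $\mathcal T(x,c)$ recursively. At a leaf, $F$ is the payoff. At an opponent node, it is the $\nu$-average over the children. At a learner node, $F(h)=\max\{f(h),F(h^+)\}$. Let $B$ be the set of topmost learner nodes with $F(h)=f(h)$.

**Lemma 5.** *There is an opponent strategy $\nu'$ with the following properties.*

1. *The strategy $x$ is optimal against $\nu'$ from every node of $\mathcal T(x,c)$, and both actions are optimal at the nodes of $B$.*
2. *We have $\nu'=\nu$ at the opponent nodes of $\mathcal T(x,c)$ that are not below $B$.*
3. *From any $h\in\mathcal T(x,c)$ that is not strictly below $B$, the payoff of $x$ under $\nu'$ has mean $F(h)$ and stochastically dominates its payoff under $\nu$.*

Proof. Process $\mathcal T(x,c)$ from the leaves upward, so that the mean payoff from $h$ is $F(h)$ just after $h$ is processed. A change is needed only at a learner node with $F(h^+)<f(h)$. There, mix the current strategy below $h$ with the pure strategy that leads to a best leaf of $\mathcal T(x,h)$. Since $f(h)\le M(x,h)$, some mixing weight gives mean $f(h)$.

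Only the nodes on the path to that leaf change their behavior. From each of them, the payoff is mixed with the largest available payoff. So the conditional payoffs only increase in distribution, and earlier floors remain satisfied. All changes take place below $B$.

Finally, choose the opponent's strategy below each $h^-$ so that $V_{\nu'}(h^-)=f(h)$. This is possible because the value is continuous in the opponent's strategy, and ranges from $s(h^-)$ to the largest payoff below $h^-$. Backward induction gives the first property. □

**Lemma 6.** *Let $x$ and $x'$ be sound from $c$, and suppose that $M(x,h)\le M(x',h)$ on their divergence set $D$. Given $\mu$, put $\gamma=\gamma_\mu(x|c)+\gamma_\mu(x'|c)$. For every $\alpha\in[0,1]$ there are an opponent strategy $\nu'$ and two strategies $x_1,x_2$, both optimal against $\nu'$ from $c$, such that*

$$V_{\nu'}(c)\ge\alpha\,u(x,\mu|c)+(1-\alpha)M(x,c),$$

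$$\omega_{\nu'}(x_1,x_2|c)\ge\tfrac\alpha2\,\omega_\mu(x,x'|c)-6N\sqrt{\alpha\gamma}.$$

Proof. All reach probabilities in this proof are from $c$. Write $\omega=\omega_\mu(x,x'|c)$ and $\rho=\alpha\gamma\le2$.

*Step 1: raise both strategies.* We construct a strategy $\nu^+$ against which $x$ and $x'$ are both optimal, with value $M(x,c)$. Let $\nu^+$ lead to a best leaf of $\mathcal T(x,c)$ and punish elsewhere. Then $x$ is optimal because it is sound. If the path to this leaf avoids $D$, then $x'$ reaches the same leaf.

Otherwise the path meets one node $h\in D$. Apply Lemma 5 to $x'$ from $h$ and the punishing strategy, with floor $M(x,h)$ at $h$ and the lowest floors elsewhere. Here $F(h)=M(x,h)$. Using the resulting strategy on the $x'$ side of $h$ gives that side the value $M(x,h)$, attained by $x'$.

Let $\nu$ be the mixture $\alpha\mu+(1-\alpha)\nu^+$. Then
$$u(x,\nu|c)=\alpha u(x,\mu|c)+(1-\alpha)M(x,c).$$
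Since the value is convex, the gaps of $x$ and $x'$ against $\nu$ sum to at most $\rho$.

For a strategy $\tilde x$ and an antichain $A\subseteq\mathcal T(\tilde x,c)$, put

$$\Phi_A(\nu)=\sum_{h\in A}\pi_\nu(h)\mathrm{Var}_\nu(\tilde x|h)=\sum_{h\in A}\min_v\sum_{z\in\mathcal T(\tilde x,h)}\pi_\nu(z)(u(z)-v)^2.$$

This is monotone and homogeneous in the leaf probabilities. By (1), the squared differences of means in (2) contribute at most $\gamma$. Hence one of $x,x'$, which we fix as $\tilde x$, satisfies

$$\Phi_D(\nu)\ge(\alpha\omega-\rho)/2.\tag{7}$$

*Step 2: lower the payoffs toward floors.* On $\mathcal T(\tilde x,c)$ take $f(h)=\max\{s(h),u(x,\nu|h)\}$ for $h\in D$, and $f(h)=s(h^-)$ elsewhere. These are floors, because $f(h)\le M(x,h)\le M(x',h)$ on $D$. They satisfy $f\le V_\nu$, so $F\le V_\nu$. Therefore

$$\sum_{h\in D}\pi_\nu(h)\big(F(h)-f(h)\big)\le\gamma_\nu(x|c)\le\rho.\tag{8}$$

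If $\rho=0$, then $\nu,x,x'$ already prove the lemma. Otherwise let $\varepsilon=\sqrt\rho/N<1$. Define a strategy $\nu_1$ and its function $F_1$ together, from the leaves upward. At each opponent node $o\in\mathcal T(\tilde x,c)$ below $D$, it follows $\nu$ with probability $1-\varepsilon$ and otherwise picks a child that minimizes $F_1$. Elsewhere it equals $\nu$.

Then $F_1\le F$. Play under $\nu$ and under $\nu_1$ differs with probability at most $\varepsilon N$. Each leaf keeps at least a fraction $1-\varepsilon N$ of its probability.

Apply Lemma 5 to $\nu_1$ to obtain $\nu'$ and $B$. Nothing was changed above $D$ in passing to $\nu_1$, and $F_1(h)\ge f(h)\ge u(x,\nu|h)$ on $D$. So $V_{\nu'}(c)=F_1(c)\ge u(x,\nu|c)$, which is the first claim.

Let $x_1=\tilde x$. Let $x_2$ follow $\tilde x$ until it reaches $B$, take the other action there, and play optimally afterwards. Both are optimal from $c$, and (2) gives $\omega_{\nu'}(x_1,x_2|c)\ge\Phi_B(\nu')$.

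*Step 3: most of the variance lies below $B$.* Let $C$ be the set of topmost nodes of $B\cup D$. Every node of $D$ is below $C$, so

$$\Phi_C(\nu_1)\ge\Phi_D(\nu_1)\ge\Phi_D(\nu)-\varepsilon N.\tag{9}$$

Passing from $\nu_1$ to $\nu'$ preserves the reach probabilities of $C$. It increases the payoffs below $C$ in distribution, and the total increase in the mean is $F_1(c)-u(\tilde x,\nu_1|c)\le\rho+\varepsilon N$. For variables $0\le Y\le Y'\le1$ we have $\mathrm{Var}\,Y\le\mathrm{Var}\,Y'+2\mathbb E(Y'-Y)$. Thus

$$\Phi_C(\nu')\ge\Phi_C(\nu_1)-2\rho-2\varepsilon N.\tag{10}$$

Let $O$ be the set of opponent nodes of $\mathcal T(\tilde x,c)$ that are below $D$ but not below $B$. For $o\in O$, let $d(o)$ be the $\nu$-average of $F_1$ over the children of $o$, minus its minimum over them. The variance of $F_1$ at a child drawn from $\nu_1$ is at most $d(o)$. The law of total variance gives

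$$\Phi_C(\nu')-\Phi_B(\nu')\le\sum_{o\in O}\pi_{\nu_1}(o)d(o)\le\sum_{o\in O}\pi_\nu(o)d(o)+\varepsilon N^2.\tag{11}$$

At $o\in O$, the difference $F-F_1$ equals $\varepsilon d(o)$ plus its $\nu$-average over the children. At a learner node that is not below $B$, this difference is at least its value at the chosen child. Telescoping from $D$, and using $F_1\ge f$ and (8), we obtain

$$\varepsilon\sum_{o\in O}\pi_\nu(o)d(o)\le\sum_{h\in D}\pi_\nu(h)\big(F(h)-F_1(h)\big)\le\rho.$$

Together with (7) and (9)–(11), this gives

$$\Phi_B(\nu')\ge\tfrac\alpha2\omega-\tfrac52\rho-3\varepsilon N-\rho/\varepsilon-\varepsilon N^2\ge\tfrac\alpha2\omega-6N\sqrt\rho.\qquad□$$

### A.4 Proof of Theorem 1(b)

Now designate the child with the largest subtree at each opponent node of $\mathcal T(y)$. There are at most $1+\log_2N$ levels.

Call a sample *good* if all moves of $y$ in $\mathcal T(y)$ are allowed under its forecast. Let $\beta$ be the total weight of the other samples. By (1), $\sum_j\gamma_j(y)\ge\delta\beta$.

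Let $\xi^P$ be the error of the test $(a^P,a)$, and let $\xi^0$ be the error of the test $(a,b)$. Applying Lemma 2 at both $g_j$ and $\mu_j$ gives

$$\mathrm{Reg}_T=-\sum_j\gamma_j(y)+\sum_P\sum_j\xi^P_j(g_j)+\sum_j\xi^0_j(g_j).$$

For a good sample $j$ and a path $P$ with start $c$, let $x'_j$ be whichever of $a_j$ and $a_j^P$ has the larger value of $\omega_j(y,\cdot\,|c)$. Call this value $\omega_j$. Then $\omega_j(a_j^P,a_j|c)\le4\omega_j$. Set $\omega_j=0$ for samples that are not good, and put
$$\Omega_c=\sum_j\pi_j(c)\omega_j,\qquad\Omega_0=\sum_j\omega_j(a_j,b_j).$$
By (3),

$$\mathrm{Reg}_T\le30\sqrt L\Big(\sqrt{\Omega_0}+\sum_c\sqrt{\Omega_c}\Big)+(N+1)\big(15\sqrt{L\beta}+16L\big)-\delta\beta.\tag{12}$$

Maximizing over $\beta$, the last two terms total $O(N^2L/\delta)$.

Consider a good sample. Since $b_j$ uses only allowed moves, $a_j$ has ceilings at least as high as those of $b_j$, and so is sound. Since $y$ uses only allowed moves, both $a_j$ and $a_j^P$ have ceilings at least as high as those of $y$ on $\mathcal T(y,c)$. In particular $a_j^P$ is sound from $c$. So Lemma 6 applies to $(y,x'_j)$.

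Let $\gamma_j$ be the sum of the gaps of $y$ and $x'_j$ from $c$, and set $\gamma_j=0$ for samples that are not good. By (1), $\pi_j(c)\gamma_j\le2N\delta$.

Fix a level, and let $U$ be its starts with $\Omega_c>0$. For $c\in U$, Lemma 4 with $A=2N\delta T$ gives a sample $j$, necessarily good, and a number $w$. Apply Lemma 6 to $\mu_j$ and $(y,x'_j)$ with $\alpha=\min\{1,w/n_c\}$, taking $\alpha=1$ if $n_c=0$.

Since $w-e_c\le n_c\alpha\le w$, the resulting strategy $\nu_c$ and optimal pair satisfy

$$n_cV_{\nu_c}(c)\ge n_cM_c-\Delta_c-e_c,\qquad n_c\omega_c\ge\Omega_c/10-e_c-6NT\sqrt{2N\delta}.$$

Give every end $e$ its empirical mass $n_e$. By (5) and the first inequality, condition (4) holds with $\rho_c=e_c$. Both strategies of each pair are optimal, so $\gamma_c=0$. Lemma 3 gives

$$\sum_{c\in U}\sqrt{\Omega_c}=O\big(S_T+NL+|U|\,N^{3/4}T^{1/2}\delta^{1/4}\big).$$

For $\Omega_0$, take a sample that maximizes $\omega_j(a_j,b_j)$. Apply Lemma 6 at the root to $(b_j,a_j)$, with $\alpha=1$ and $\gamma\le N\delta$. Lemma 3 with mass $T$ at the root then gives $\sqrt{\Omega_0}=O(S_T+N^{3/4}T^{1/2}\delta^{1/4})$.

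There are at most $N$ paths in all, and $T^{1/2}\delta^{1/4}=1/\delta=T^{2/5}$. Substituting into (12),

$$\mathrm{Reg}_T=O\big(\sqrt L\log N\,(S_T+NL)+N^2LT^{2/5}\big).$$

The term $NL^{3/2}\log N$ is absorbed by the last term. □

### A.5 Proof of Theorem 2

By [12], there are a polynomial time permutation $f$ of $\{0,1\}^n$, for even $n$, and a polynomial time predicate whose value at a uniform $w$ is computationally indistinguishable from a uniform bit given $f(w)$.

Draw $w_1,\dots,w_n$ uniformly, and let $s_i$ be the predicate's value at $w_i$. From $f(w_i)$ construct a CNF formula that checks the computation of $f$ and of the predicate. It has at most three literals per clause, and its own *block* of $m=\mathrm{poly}(n)$ variables $(i,1),\dots,(i,m)$. It has a unique satisfying assignment, in which $(i,1)$ equals $s_i$.

**The game.** Let $\varepsilon=1/\lceil n^{1/3}\rceil$, and let $G$ be a sufficiently large polynomial in $n$. The *grid* is $\{0,1/G,\dots,1\}$.

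The opponent chooses a phase $j\le n$ and a bit $g_e$ for each variable $e$. The learner chooses a grid value $r$, a grid value $p_e$ for each variable, and either a clause $C$ or the symbol $\bot$. The payoff is

$$u=r\,(E+2\varepsilon)+(1-r)X-\varepsilon r^2,$$

where

$$E(p,g)=-\sum_{i<j}\ \sum_{e\text{ in block }i}(p_e-g_e)^2+\varepsilon\,p_{j1}(2g_{j1}-1).$$

If $C$ belongs to a block $i<j$, then $X(C,g)$ is one minus the number of literals of $C$ that $g$ makes true. Otherwise, and for $\bot$, we set $X=0$.

This is a perfect recall game of size $\mathrm{poly}(n)$. The opponent secretly chooses $j$, and the learner chooses $r$. Chance then either selects a variable $e$, after which the learner chooses $p_e$, or asks the learner for $C$ and selects one of its variables $e$. The opponent chooses $g_e$ knowing only $j$ and $e$. Each term of $u$ is placed at the corresponding leaves and divided by its chance probability. Rescaling the payoffs to $[0,1]$ divides all regrets by one polynomial in $n$, which we ignore until the end.

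**Efficient learners have large regret.** Let $T=n\tau$, where $\tau$ is odd and polynomial in $n$. The opponent plays the phases in order, for $\tau$ rounds each. In phase $j$ it uses the satisfying assignments on all earlier blocks. It sets $2g_{j1}-1=\chi_t$, where the sequence $\chi$ is uniform among sign sequences whose sum has the sign of $2s_j-1$. All other bits are zero.

The comparator that uses $r=1$ and the satisfying assignments earns $\varepsilon+\varepsilon s_j\chi_t$. Since $X\le0$, the learner earns at most $\varepsilon+\varepsilon rp_{j1}\chi_t$.

Phases $1,\dots,j$ can be simulated from $f(w_j)$, the bit $s_j$, and the other $w_i$. So replacing $s_j$ by an independent uniform bit changes $\mathbb E\sum_t(s_j-rp_{j1})\chi_t$ only negligibly. After this replacement, $\chi$ is uniform and independent of the past. The expectation is then $\mathbb E(\sum_t\chi_t)^+=\Omega(\sqrt\tau)$. Summing over the phases,

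$$\mathbb E\,\mathrm{Reg}_T=\Omega(\varepsilon\sqrt{nT})=\Omega(n^{1/6}\sqrt T).\tag{13}$$

**The minimax regret is small.** We show that every game of this form satisfies

$$R_T=O(\sqrt{T\log n})+\mathrm{poly}(n)\qquad\text{for }T\ge4n/\varepsilon.\tag{14}$$

By minimax duality [1], it suffices to bound the expected regret against any random sequence of pure strategies, for a learner who best responds to the conditional law of the next strategy. Write $\mathbb E_t$ for this conditional expectation. Let $p^t$ maximize $\mathbb E_tE$, let $C^t$ maximize $\mathbb E_tX$, and let $r^t$ be optimal given these. If $(r,p,C)$ is best in hindsight, the regret is

$$r\sum_t\big[E(p)-E(p^t)\big]+(1-r)\sum_t\big[X(C)-X(C^t)\big]+\sum_t\big[u(r,p^t,C^t)-u(r^t,p^t,C^t)\big].\tag{15}$$

For each fixed $C$, the middle sum has bounded increments with nonpositive conditional means. By Azuma's inequality, the middle term has expectation $O(\sqrt{T\log n})$.

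We next treat the choices made on the grid. Suppose that a conditional expected payoff has the form $-\lambda a^2+ba$, with $0\le\lambda\le1$. Let $a^t$ maximize it on the grid, and let $\gamma_t(a)$ be the loss from choosing $a$ instead. Comparing $a^t$ with its neighbor in the direction of $a$ gives $\gamma_t(a)\ge\lambda|a-a^t|(|a-a^t|-1/G)$. Hence

$$\lambda(a-a^t)^2\le2\gamma_t(a)+G^{-2}.$$

Suppose further that $Z_t(a)$ are martingale differences with $|Z_t|\le B$ and $\mathbb E_tZ_t^2\le B^2(\gamma_t+G^{-2})$, where $B\ge1$. For $\eta\le B^{-2}$ we have $\mathbb E_te^{\eta(Z_t-\gamma_t)}\le e^{\eta^2B^2/G^2}$. Taking $\eta=\min\{B^{-2},G/(B\sqrt T)\}$ gives

$$\mathbb E\max_a\Big(\sum_t(Z_t(a)-\gamma_t(a))\Big)^+=O\big((B^2+B\sqrt T/G)\log G\big).$$

This applies to the last sum of (15), with $\lambda=\varepsilon$ and $B=\mathrm{poly}(n)$. It also applies to each coordinate $p_e$ in the first sum. There $\lambda$ is the conditional probability that the phase is later than the block of $e$, $Z_t$ is the centered difference of the squared terms, and $B=3$. For $G$ large enough, all of these contributions total $O(\sqrt T)+\mathrm{poly}(n)$.

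What remains of (15) is $r\varepsilon\sum_{t,i}(p_{i1}-p^t_{i1})\zeta_{ti}$. Here $\zeta_{ti}$ is the centered version of $\mathbf 1[j=i](2g_{i1}-1)$ in round $t$. The sum $\sum_{t,i}(s_i-p^t_{i1})\zeta_{ti}$ is a martingale with bounded increments, so its expected absolute value is $O(\sqrt T)$.

Put $Y_i=\sum_t\zeta_{ti}$, so that $\mathbb E\|Y\|_2\le\sqrt T$. It remains to bound $\varepsilon\sum_i|p_{i1}-s_i||Y_i|$ on the event $r>0$.

Let $\Lambda$ be the total squared loss of $p$. Since $r>0$ does at least as well in hindsight as $r=0$,

$$\Lambda+\sum_tX(C')\le3\varepsilon T\quad\text{for every }C'\text{, including }\bot.$$

In particular $\Lambda\le3\varepsilon T$.

Let $A_i$ be the number of rounds whose phase exceeds $i$, and let $i_0$ be the first index with $A_{i_0}\le12\varepsilon T$. Round $p$ to the nearest bits. Suppose the result violates a clause $C'$ of block $i$. Then, in each of those $A_i$ rounds, every literal of $C'$ that the opponent makes true costs $p$ at least $1/4$. So $\sum_tX(C')\ge A_i-4\Lambda$, which forces $A_i\le12\varepsilon T$.

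For $i<i_0$, it follows that $p_{i1}$ rounds to $s_i$, and hence $\sum_{i<i_0}A_i(p_{i1}-s_i)^2\le\Lambda$. Therefore $\sum_{i\le i_0}(p_{i1}-s_i)^2\le5/4$. By Cauchy–Schwarz, these blocks contribute $O(\sqrt T)$ in expectation.

Finally, let $T_i$ be the number of rounds in phase $i$. The inequality $e^{v-v^2}\le1+v$ for $|v|\le\frac12$ shows that $\exp(\pm\eta Y_i-\eta^2T_i)$ has expectation at most one when $\eta\le\frac12$. Thus $\mathbb E(|Y_i|-\eta T_i)^+\le2/\eta$. Since $\sum_{i>i_0}T_i=A_{i_0}$, taking $\eta=\sqrt{n/(\varepsilon T)}$ gives

$$\varepsilon\,\mathbb E\sum_{i>i_0}|Y_i|\le\varepsilon(12\eta\varepsilon T+2n/\eta)=O(\varepsilon^{3/2}\sqrt{nT})=O(\sqrt T).$$

This proves (14).

Choose $c>0$ so that $N^c\le n^{1/7}$ in these games. Given the constants $C$ and $\kappa$ of the theorem, take $T$ to be a large enough polynomial in $n$. Then all additive terms, including the effect of rescaling, are $o(\sqrt T)$. By (14), the claimed guarantee would give expected regret $O(n^{1/7}\sqrt{T\log n})$. This contradicts (13) for large $n$. □
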